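# A Local-Search Approximation Scheme for the Nearest Coboundary on Complete Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-cluster correlation clustering asks for the cut nearest to a given labelling of the edges of a graph. It is the case $k=1$ of the Nearest Coboundary problem, in which labels sit on the $(k+1)$-subsets of $n$ points and unknowns sit on the $k$-subsets. For $k\ge2$ the constraints are sparse even on the complete complex, and the only guarantee we know of is the factor $k+2$ obtained by picking a vertex.

We show that a randomised local search, STAR-toss, is a $(1+\varepsilon)$-approximation on complete complexes, for every fixed $k$ and every fixed finite abelian group of labels. Its running time, $2^{\mathrm{poly}(1/\varepsilon)}n^k\log n$, is sublinear in the input for fixed $\varepsilon$. With another factor of $\log n$, the result extends to complexes whose coboundary expansion is linear in $n$. For binary labels the exact problem is NP-hard for every $k$. Already for $k=2$, linear minimum degree cannot replace expansion unless P = NP.

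## 1 Introduction

In Two-Correlation-Clustering (2CC) we receive a verdict, *same* or *different*, on each pair of points, and we seek the bipartition that contradicts the fewest verdicts. Coleman, Saunderson and Wirth [1] approached it with three tools: starting solutions read off from one vertex, *tosses* of single vertices, and *switching*. All three make sense in every dimension. We show that, with a larger kind of toss, they lead to an approximation scheme in every dimension.

### 1.1 The Nearest Coboundary Problem

Let $V=\{1,\dots,n\}$ and let $\Gamma$ be a nontrivial finite abelian group. A *$j$-labelling* $h$ assigns an element of $\Gamma$ to each $j$-subset of $V$. We write $|h|$ for its number of nonzero values. Its *coboundary* is the $(j+1)$-labelling

$$\delta h(v_0,\dots,v_j)=\sum_{i=0}^{j}(-1)^i\,h(v_0,\dots,v_{i-1},v_{i+1},\dots,v_j),\qquad v_0<\dots<v_j .$$

An instance of Nearest Coboundary of *order* $k\ge1$ consists of a family $X$ of $(k+1)$-sets, called *faces*, and labels $l:X\to\Gamma$. It is *complete* if every $(k+1)$-set is a face. A solution is a $k$-labelling $g$, and it *violates* the face $F$ if $\delta g(F)\ne l(F)$. We minimise

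$$\mathrm{cost}(g)=\frac{\text{number of faces violated by }g}{\binom n{k+1}},$$

and write $\mathrm{opt}$ for the minimum.

Take $\Gamma=\mathbb Z_2$. Order 1 is then 2CC. In order 2, $g$ is a complete signed graph and $\delta g$ is its set of unbalanced triangles. The task is to find the signed graph that best fits unreliable verdicts about which triangles are balanced.

Throughout, $k$ is fixed, and constants in $O(\cdot)$ may depend on it. Logarithms written $\log$ are to base 2. Looking up a face and its label, performing a group operation, and drawing a random vertex each take unit time.

### 1.2 Results

Our main result, Theorem 1, is that on complete instances STAR-toss finds a solution of cost at most $(1+\varepsilon)\mathrm{opt}$, with probability at least $4/5$, in time

$$2^{(\log|\Gamma|/\varepsilon)^{O(1)}}\,n^k\log n .$$

No assumption is made about the labels. For fixed $\varepsilon$ and $\Gamma$, this time is within a logarithmic factor of the size of the output.

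With one more logarithmic factor, the theorem covers every complex with linear expansion (Definition 1). An example is the Gale–Berlekamp game on a cubical $(k+1)$-dimensional array of lights, with a switch for each axis-parallel line.

The search relies on an additive approximation scheme for arbitrary constraints whose variables are indexed by sets of at most $k$ points (Theorem 2). That scheme estimates the optimum from polynomially many vertices. As a by-product, for properties of dense $k$-uniform hypergraphs, estimating the distance needs only polynomially more sampled vertices than testing (Corollary 3).

### 1.3 Related Work

On complete graphs, 2CC is NP-hard [2]. Pick-a-Vertex is a 3-approximation [3], and following it with tosses gives a 2-approximation [1]. Giotis and Guruswami [4] found a polynomial-time approximation scheme (PTAS).

The closest work to ours is that of Karpinski and Schudy [5]. Their scheme handles all *fragile, everywhere-dense* minimisation problems, and takes time $O(n^2)+2^{O(1/\varepsilon^2)}$ for 2CC. So the case $k=1$ is known, with a better dependence on $\varepsilon$ than ours. We take from [5] the idea of applying an additive scheme only where the optimum is already paying.

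These schemes, like that of Arora, Karger and Karpinski [6], need a constant fraction of all possible constraints to be present. A complete instance of order 2 has $N=\binom n2$ variables, but only $\Theta(N^{3/2})$ equations, each on three variables. For $k\geq 2$, the factor $k+2$ is implicit in the cone argument of Linial and Meshulam [7], Meshulam and Wallach [8] and Gromov [9]. For related problems on general complexes, see [10].

It follows from work on nondeterministic property testing [11, 12] that the optimum *value* can be estimated additively from a bounded sample. That work uses graph limits and regularity lemmas, and its bounds are far from polynomial. An additive estimate also gives no approximation ratio when the optimum is small.

Three further ideas are borrowed. Updating variables in batches, each against a fresh sample, is due to Fernandez de la Vega [13] and to Goldreich, Goldwasser and Ron [14]. Describing a hypergraph locally, relative to random reference vertices, appears in the work of Austin and Tao [15]. Our heavy sets resemble the fat faces of Evra and Kaufman [16].

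### 1.4 History of the Problem

Balance in signed graphs goes back to Harary [17]. The unbalanced triangles of a complete signed graph determine its switching class, and the triple systems that arise in this way are the *two-graphs* [18]. Distance to the coboundaries later became central to high-dimensional expansion [7–9]. Kaufman and Lubotzky [19] observed that expansion makes the coboundaries a locally testable code. Nearest Coboundary is the decoding problem for this code, with no promise on the amount of noise.

### 1.5 Layout of the Paper

Section 2 describes the algorithms. Section 3 analyses STAR-toss, assuming a guarantee for its subroutine Pick-a-Sample. Section 4 constructs that subroutine, and Section 5 gives the hardness results.

## 2 Algorithms for Nearest Coboundary

### 2.1 The Pick-a-Vertex Algorithm

Extend each labelling to ordered tuples in the usual way: exchanging two entries changes the sign, and a tuple with a repeated entry has value zero. The formula for $\delta$ then holds for all tuples, and $\delta\delta=0$. For a vertex $w$, put $h_w(v_1,\dots,v_{j-1})=h(w,v_1,\dots,v_{j-1})$. The next lemma is the standard cone argument [7–9].

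**Lemma 1** *Let $h$ be a $j$-labelling, with $j\ge2$. For every vertex $w$ we have $h=\delta(h_w)+(\delta h)_w$. The average of $|h_w|$ over $w$ is $j|h|/n$.*

*Proof.* Expand $\delta h(w,v_1,\dots,v_j)$. The first term is $h(v_1,\dots,v_j)$, and the others sum to $-\delta(h_w)(v_1,\dots,v_j)$. Each nonzero value of $h$ appears in $h_w$ for exactly $j$ vertices $w$. □

On a complete instance, Pick-a-Vertex is the following.

> Choose a uniformly random vertex $w$ and return $l_w$.

**Corollary 1** *On complete instances, Pick-a-Vertex has expected cost at most $(k+2)\mathrm{opt}$.*

*Proof.* Write $l=\delta g+e$ with $g$ optimal. Then $l-\delta(l_w)=(\delta l)_w=(\delta e)_w$. On average this has $(k+2)|\delta e|/n$ nonzero values, and $|\delta e|\le n|e|$. □

### 2.2 Local Search

A toss changes $g$ on one $k$-set. One might hope to use an additive scheme when the optimum is large, and tosses when it is small. But for $k\ge2$, an instance with a very small optimum can hide an arbitrary instance of lower order.

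**Lemma 2** *Let $\Gamma=\mathbb Z_2$, $k\ge2$ and $n\ge k+1$. Given a complete instance $l$ of order $k-1$ on $V$, add a vertex $a$. Give each face $S\cup\{a\}$ the label $l(S)$, and each $(k+1)$-subset of $V$ the label $0$. The resulting complete instance of order $k$ has the same minimum number of violated faces as $l$.*

*Proof.* A solution consists of a $(k-1)$-labelling $u$ of $V$, giving its values on the sets that contain $a$, and a $k$-labelling $z$ of $V$. It violates $|l+\delta u+z|+|\delta z|$ faces. Taking $z=0$ gives one inequality.

For the other, Lemma 1 gives a vertex $w$ with $|(\delta z)_w|\le|\delta z|$. Since $z=\delta(z_w)+(\delta z)_w$,

$$|l+\delta(u+z_w)|\le|l+\delta u+z|+|\delta z| .\qquad\square$$

In the new instance, $\mathrm{opt}=O(1/n)$. The difficulty is concentrated at one vertex, and by repeating the construction we can concentrate it at a pair, a triple, and so on. We therefore allow moves at each of these scales.

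For a set $A$ of at most $k$ vertices, the *star* of $A$ is the family of $k$-sets containing $A$. A *move at $A$* changes $g$ only on this star, and its *gain* is the decrease in cost. Let $p(A)$ be the probability that a uniformly random $(k+1)$-set contains $A$. A move at $A$ affects only faces containing $A$, so its gain lies between $-p(A)$ and $p(A)$.

### 2.3 The STAR-toss Algorithm

Given $g$, $A$ and $0<\gamma\le1/2$, the subroutine Pick-a-Sample proposes a random move at $A$. Corollary 2 will show that

$$\mathbb E[\text{gain of the proposal}]\ \ge\ (\text{largest gain of a move at }A)-\gamma\,p(A),\tag{1}$$

and that the proposal takes time $2^{(\log|\Gamma|/\gamma)^{O(1)}}n^{k-|A|}$ to compute. With parameters $\gamma$ and $R$, STAR-toss is as follows.

> Start from Pick-a-Vertex if the instance is complete, and from $g=0$ otherwise. Perform $R$ *sweeps*. In a sweep, visit every set $A$ of at most $k$ vertices, including the empty set, in a fixed order. At $A$, obtain a proposal from Pick-a-Sample, and estimate its gain divided by $p(A)$. Accept the proposal if the estimate is at least $2\gamma$.

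The estimate is the average decrease in the violation indicator over

$$N_0=\big\lceil 2\gamma^{-2}\ln\big(20R(n+1)^k\big)\big\rceil$$

independent uniform $(k+1)$-sets containing $A$. Sets that are not faces contribute zero.

## 3 STAR-toss is an Approximation Scheme

We first switch an optimal solution until it is close to the current one. We then divide the difference between them into moves that hardly interact. In this section $m=k+1$, and $F$ denotes a uniformly random $m$-set. We assume $n\ge3k^2$, as smaller instances can be solved by exhaustive search.

### 3.1 Switching

Call two $k$-labellings *switching equivalent* if their coboundaries agree on $X$. Equivalent solutions violate the same faces. Write $|h|_X$ for the number of faces on which $h$ is nonzero.

**Definition 1** *For $0<\beta\le1$, the family $X$ is* $\beta$-expanding *over $\Gamma$ if every $k$-labelling $z$ is switching equivalent to some $z'$ with $\beta n|z'|\le|\delta z|_X$.*

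This holds, in particular, when the coboundary expansion of $X$, measured by counting faces, is at least $\beta n$.

**Lemma 3** *Over every $\Gamma$, the complete family is $1/m$-expanding. If $V$ is divided into $m$ equal intervals, the family of sets with one vertex in each interval is $1/(m2^m)$-expanding.*

*Proof.* Let $h=\delta z$. In the complete case, Lemma 1 gives $h=\delta(h_w)$ for all $w$, and $|h_w|\le m|h|/n$ for some $w$.

In the second case, regard faces as vectors with $m$ coordinates. The coboundaries on $X$ are exactly the sums of functions that each ignore one coordinate. Choose a uniformly random face $y$, and let $x^I$ be the face $x$ with its coordinates in $I$ replaced by those of $y$. Then $\sum_I(-1)^{|I|}h(x^I)=0$, so

$$h(x)=\sum_{I\ne\emptyset}(-1)^{|I|+1}h(x^I).$$

The term for $I$ ignores coordinate $\min I$. As a function of the other $k$ coordinates, it has $m|h|_X/n$ nonzero values in expectation. Collecting the terms gives, for some $y$, a labelling $z'$ equivalent to $z$ with $|z'|\le m2^m|h|_X/n$. □

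For $\Gamma=\mathbb Z_2$, the second family is the Gale–Berlekamp game of Section 1.2.

**Lemma 4** *Suppose $X$ is $\beta$-expanding. For every solution $g$, some optimal solution $g^*$ differs from $g$ on at most a fraction $\mathrm{cost}(g)/\beta$ of the $k$-sets.*

*Proof.* Let $g^\circ$ be optimal and put $z=g^\circ-g$. A face on which $\delta z\neq0$ is violated by $g$ or by $g^\circ$, so $|\delta z|_X\le2\,\mathrm{cost}(g)\binom nm$. Take $z'$ from Definition 1. Then $g^*=g+z'$ is optimal, and

$$\frac{|z'|}{\binom nk}\le\frac{2(n-k)}{(k+1)\beta n}\,\mathrm{cost}(g)\le\frac{\mathrm{cost}(g)}\beta .\qquad\square$$

### 3.2 Heavy Sets

Fix $0<\rho\le1/2$. Define thresholds by $\tau_k=1$ and $\tau_j=\rho\,\tau_{j+1}^2$, and set

$$\gamma=\rho\tau_0=\rho^{2^k}.$$

Let $Z$ be a family of $k$-sets. For $|A|\le k$, let $d(A)$ be the fraction of the star of $A$ that lies in $Z$, and write $d=d(\emptyset)$. Call $A$ *heavy* if $d(A)\ge\tau_{|A|}$. Let $\mathcal A$ be the family of heavy sets that are minimal under inclusion. Each member of $Z$ is heavy, and so contains a member of $\mathcal A$.

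**Lemma 5** *We have $\sum_{A\in\mathcal A}p(A)\le2^md/\tau_0$. The probability that $F$ contains two distinct members of $\mathcal A$ is at most $4^m\rho\,d$.*

*Proof.* For any set $J$ and any $a$ with $|J|\le a\le k$, the average of $d(A)$ over the $a$-sets $A\supseteq J$ is $d(J)$. By Markov's inequality,

$$\Pr[\text{a uniform $a$-set containing $J$ is heavy}]\le d(J)/\tau_a.\tag{2}$$

The sum in the statement is at most the expected number of heavy subsets of $F$. So (2), with $J=\emptyset$, gives the first claim.

Now put the vertices of $F$ in random order, and write $F_I$ for those in the positions $I$. Distinct members of $\mathcal A$ are incomparable. Fix incomparable sets of positions $I$ and $I'$, of sizes $a,b\le k$, and let $j=|I\cap I'|<\min(a,b)$.

By (2), $\Pr[F_I\in\mathcal A]\le d/\tau_a$. Condition on the entries in the positions $I$, and suppose $F_I\in\mathcal A$. By minimality, $J=F_{I\cap I'}$ is not heavy, so $d(J)<\tau_j$.

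The set $F_{I'}$ is now a uniform $b$-set containing $J$, conditioned to avoid $F_I\setminus J$. The conditioning event has probability at least $1-k^2/(n-k)\ge1/2$. By (2) again, $F_{I'}$ is heavy with probability at most $2\tau_j/\tau_b$. Therefore

$$\Pr[F_I\in\mathcal A\text{ and }F_{I'}\in\mathcal A]\le\frac{2d\,\tau_j}{\tau_a\tau_b}\le\frac{2d\,\tau_j}{\tau_{j+1}^2}=2\rho d.$$

There are at most $4^m/2$ unordered pairs $\{I,I'\}$. □

### 3.3 Proof that STAR-toss is an Approximation Scheme

We analyse an *idealised run*, in which any estimate that is wrong by more than $\gamma$ is replaced by the true value. By Hoeffding's inequality, each estimate needs replacing with probability at most $2e^{-N_0\gamma^2/2}$. There are at most $R(n+1)^k$ estimates, so the real and idealised runs coincide with probability at least $9/10$.

In the idealised run, an accepted proposal at $A$ has gain at least $\gamma p(A)$. A rejected one has gain less than $3\gamma p(A)$.

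**Lemma 6** *Suppose an idealised sweep starts from $g$, and let $G$ be its total gain. If a fixed solution $g^*$ differs from $g$ on a fraction $d$ of the $k$-sets, then*

$$\mathrm{cost}(g)-\mathrm{cost}(g^*)\le2\cdot8^m\rho\,d+\frac{2^{m+2}}\gamma\,\mathbb E[G].$$

*Proof.* Let $Z$ be the family on which $g$ and $g^*$ differ, and define $\mathcal A$ as above. Assign each set in $Z$ to one member of $\mathcal A$ that it contains. This partitions $Z$ into families $Z_A$, each inside the star of $A$. For a solution $h$, let $\Delta_A(h)$ be the gain from overwriting $h$ with $g^*$ on $Z_A$.

The quantity $\Delta_A(h)$ is an average over $m$-sets. The contribution of an $m$-set lies in $[-1,1]$, and is zero unless that set contains $A$. Each $m$-set contains at most $2^m-1$ members of $\mathcal A$.

*The moves hardly interact.* An $m$-set containing at most one member of $\mathcal A$ contributes equally to $\mathrm{cost}(g)-\mathrm{cost}(g^*)$ and to $\sum_A\Delta_A(g)$. For any other $m$-set, the two contributions differ by at most $2^m$. By Lemma 5,

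$$\mathrm{cost}(g)-\mathrm{cost}(g^*)\le\sum_{A\in\mathcal A}\Delta_A(g)+8^m\rho d.\tag{3}$$

*A sweep that gains little changes little.* Let $g^A$ be the current solution when the sweep reaches $A$. Call an $m$-set *disturbed* if it contains a set at which a proposal is accepted during the sweep. An accepted proposal at $A'$ gains at least $\gamma p(A')$, so the fraction of disturbed sets is at most $G/\gamma$.

The values inside an undisturbed set never change, so it contributes equally to $\Delta_A(g)$ and $\Delta_A(g^A)$. Hence

$$\sum_{A\in\mathcal A}\Delta_A(g)\le\sum_{A\in\mathcal A}\Delta_A(g^A)+2^{m+1}G/\gamma.\tag{4}$$

*The sweep nearly matches each move.* Given the history before the visit to $A$, the proposal has expected gain at least $\Delta_A(g^A)-\gamma p(A)$, by (1). The gain realised at $A$ is at least the gain of the proposal minus $3\gamma p(A)$. All realised gains are nonnegative, including those at sets outside $\mathcal A$. By Lemma 5 and $\gamma=\rho\tau_0$,

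$$\mathbb E\sum_{A\in\mathcal A}\Delta_A(g^A)\le\mathbb E[G]+4\gamma\sum_{A\in\mathcal A}p(A)\le\mathbb E[G]+2^{m+2}\rho d.\tag{5}$$

Take expectations in (4), and combine it with (3) and (5). Finally, use $2^{m+2}\le8^m$ and $1+2^{m+1}/\gamma\le2^{m+2}/\gamma$. □

**Theorem 1** *Fix $k\ge1$. Let $\Gamma$ be a nontrivial finite abelian group and let $0<\varepsilon\le1/2$. With suitable parameters, STAR-toss returns a solution of cost at most $(1+\varepsilon)\mathrm{opt}$ with probability at least $4/5$:*

*(a) on complete instances, in time $2^{(\log|\Gamma|/\varepsilon)^{O(1)}}n^k\log n$;*

*(b) on $\beta$-expanding instances, given $\beta$, in time $2^{(\log|\Gamma|/(\beta\varepsilon))^{O(1)}}n^k\log^2n$.*

*Proof.* In case (a), take $\beta=1/m$, by Lemma 3. Set

$$\rho=\frac{\beta\varepsilon}{80\cdot8^m},\qquad\gamma=\rho^{2^k},\qquad\lambda=\frac{(1-\varepsilon/40)\gamma}{2^{m+2}},\qquad c=\frac{\mathrm{opt}}{1-\varepsilon/40}.$$

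Note that $c\le(1+\varepsilon/20)\mathrm{opt}$.

Condition on the solution $g$ at the start of an idealised sweep, and apply Lemma 6 to the solution $g^*$ of Lemma 4. We have $2\cdot8^m\rho d\le(\varepsilon/40)\,\mathrm{cost}(g)$, and so $\mathbb E[G]\ge\lambda(\mathrm{cost}(g)-c)$. Write $c_r$ for the expected cost after $r$ idealised sweeps. Then $c_{r+1}-c\le(1-\lambda)(c_r-c)$, which gives

$$c_R-\mathrm{opt}\le\frac\varepsilon{20}\,\mathrm{opt}+e^{-\lambda R}c_0.\tag{6}$$

In case (a), Corollary 1 gives $c_0\le(k+2)\mathrm{opt}$. Take $R=\lceil\lambda^{-1}\ln(20(k+2)/\varepsilon)\rceil$. The right side of (6) is then at most $\varepsilon\,\mathrm{opt}/10$. The excess over $\mathrm{opt}$ is nonnegative, so by Markov's inequality the idealised run fails with probability at most $1/10$.

In case (b), use $c_0\le1$ and take $R=\lceil\lambda^{-1}\ln(20n^m/\varepsilon)\rceil$. Every nonzero cost is at least $n^{-m}$. If $\mathrm{opt}>0$, the same argument therefore applies. If $\mathrm{opt}=0$, the final cost is nonzero with probability at most $n^mc_R\le\varepsilon/20$.

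In both cases the real run fails with probability at most $1/5$. There are at most $n^a$ sets of size $a$, so one sweep takes time $n^k\big(2^{(\log|\Gamma|/\gamma)^{O(1)}}+O(N_0)\big)$. Multiplying by $R$ gives the stated bounds. □

## 4 The Pick-a-Sample Algorithm

It remains to prove (1). The usual additive scheme samples some vertices, guesses the solution on them, and lets every other variable respond to the guess. In order 2, the best response for a pair $uv$ depends on the values of $uw$ and $vw$, for the sampled vertices $w$. There are $\Omega(n)$ such values in all, which is too many to guess.

Instead, we treat the list of values $g(uw)$ as a single new variable attached to $u$. This gives a problem of order 1 over a larger alphabet. It is no longer a coboundary problem, so we work in a more general setting.

### 4.1 Lowering the Order

**Definition 2** *Let $0\le j\le m\le n$ and $m,L\ge1$. A* system *of order $j$, arity $m$ and width $L$ has one variable, with values in $\{0,1\}^L$, for each subset of $V$ of size at most $j$. For each $m$-set $F$ it has a* constraint *$\varphi_F$, which is a function with values in $[0,1]$ of the variables indexed by subsets of $F$. The cost $\Phi(g)$ of an assignment $g$ is the average of $\varphi_F(g)$ over all $m$-sets $F$.*

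In this section $m$ is arbitrary, and it is not treated as a constant. Take a system of order $j$, where $1\le j\le k$, and let $0<\eta\le1/2$. Put

$$B=\lceil12m^{2k}/\eta\rceil,\qquad t=\lceil4m^{2k}L/\eta^2\rceil,$$

and suppose $n\ge B$. Divide the $j$-sets into *batches* $1,\dots,B$, according to the sum of their elements modulo $B$.

For each $i\le B$ and $s\le t$, independently draw a uniform sequence $w^{i,s}$ of $m$ distinct vertices. Let $T$ be the set of all vertices drawn. For a $j$-set $S$ in batch $i$, let $F_s(S)$ consist of $S$ and the first $m-j$ entries of $w^{i,s}$ outside $S$. For fixed $S$, the sets $F_1(S),\dots,F_t(S)$ are independent uniform $m$-sets containing $S$.

We now define a system of order $j-1$. An assignment $h$ gives each set $A$ with $|A|<j$ a table of $L$-bit entries $h(A)[i,W]$, indexed by $i\le B$ and by the sets $W\subseteq T$ with $|W|\le j$. After padding, its width is

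$$L'=LB(Btm+1)^j.\tag{7}$$

We decode $h$ to an assignment $Dh$ of the original system.

> If $|A|<j$, put $Dh(A)=h(A)[1,\emptyset]$. If $S$ is a $j$-set in batch $i$, let $Dh(S)$ be the lexicographically first value $\sigma$ that minimises $\sum_{s\le t}\varphi_{F_s(S)}$. In evaluating this sum, give $S$ the value $\sigma$, and give every other variable $U\subseteq F_s(S)$ the value $h(U\cap S)[i,U\setminus S]$.

This is well defined. Indeed $U\setminus S\subseteq T$, and the conditions $U\ne S$ and $|U|\le j$ imply $|U\cap S|<j$.

The new constraints are $\varphi'_F(h)=\varphi_F(Dh)$. The value of $Dh$ at any set depends only on the tables of that set's subsets. So $\varphi'_F$ depends only on variables indexed by subsets of $F$. We thus have a system of order $j-1$ and the same arity $m$, with cost $\Phi'(h)=\Phi(Dh)$.

**Lemma 7** $\ \mathbb E[\min\Phi']\le\min\Phi+\eta$.

*Proof.* Let $g^0$ minimise $\Phi$. We define $g^1,\dots,g^B$ in turn. For $S$ in batch $i$, write $g^{i-1}[S\leftarrow\sigma]$ for $g^{i-1}$ with the value at $S$ replaced by $\sigma$, and put

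$$f_S(\sigma)=\mathop{\mathbb E}_{F\supseteq S}\varphi_F\big(g^{i-1}[S\leftarrow\sigma]\big),\qquad\hat f_S(\sigma)=\frac1t\sum_{s\le t}\varphi_{F_s(S)}\big(g^{i-1}[S\leftarrow\sigma]\big).$$

Obtain $g^i$ from $g^{i-1}$ by simultaneously giving every $S$ in batch $i$ the first minimiser of $\hat f_S$.

Fill in the tables by $h(A)[i,W]=g^{i-1}(A\cup W)$ whenever $|A\cup W|\le j$, and arbitrarily otherwise. The decoder then makes exactly the choices above, so $Dh=g^B$. It suffices to show that $\mathbb E\,\Phi(g^B)\le\Phi(g^0)+\eta$.

First consider each change on its own. Condition on the samples of the batches before $i$. These determine $g^{i-1}$, and they are independent of the samples of batch $i$. Each $\hat f_S(\sigma)$ is then an average of $t$ independent variables in $[0,1]$, with mean $f_S(\sigma)$. Since $\hat f_S(g^i(S))\le\hat f_S(g^{i-1}(S))$, and the right side has mean $f_S(g^{i-1}(S))$,

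$$\mathbb E\big[f_S(g^i(S))-f_S(g^{i-1}(S))\big]\le\mathbb E\max_\sigma\big(f_S(\sigma)-\hat f_S(\sigma)\big)\le\sqrt{L/t}.$$

The last step uses a standard consequence of Hoeffding's lemma: the maximum of $q$ such centred averages has expectation at most $\sqrt{(\ln q)/(2t)}$.

Let $M=\binom mj\le m^k$. Changing $S$ alone changes $\Phi$ by $M/\binom nj$ times the change in $f_S$. Summed over all $j$-sets, in all batches, these separate effects have expectation at most $M\sqrt{L/t}\le\eta/2$.

Now consider the interactions within a batch. Suppose an $m$-set $F$ contains $r$ sets of batch $i$. If $r\le1$, the effect of the batch on $\varphi_F$ equals the sum of the separate effects. If $r\ge2$, the two differ by at most $r+1\le3\binom r2$. The total discrepancy is therefore at most three times the expected number of pairs of $j$-subsets of a random $F$ that share a batch.

Order $F$ randomly, and fix two distinct $j$-sets of positions. Reveal every entry except one that belongs to just one of the two. The last entry is uniform among $n-m+1\ge n/2$ vertices, since $n\ge B\ge2m$. At most $\lceil n/B\rceil\le2n/B$ of these put the two sets in the same batch. The discrepancy is thus at most $3\binom M2\cdot4/B\le\eta/2$. □

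### 4.2 The Algorithm

A system of order 0 has only one variable, indexed by the empty set. This suggests the following algorithm, Pick-a-Sample.

> Lower the order repeatedly, with fresh samples, until it is 0. Try every value of the remaining variable, estimating the cost of each on one common sample of $m$-sets. Return the least estimate, and decode the value that attains it.

**Theorem 2** *Fix $k$. Consider a system of order at most $k$, arity $m$ and width $L$, given by an oracle for its constraints, and let $0<\varepsilon\le1/2$. Pick-a-Sample produces a number $\mu$ and a description of an assignment $g$ such that*

$$\mathbb E\,\Phi(g)\le\min\Phi+\varepsilon,\qquad\mathbb E\,|\mu-\min\Phi|\le\varepsilon.$$

*For some $P=(mL/\varepsilon)^{O(1)}$, it takes time $2^P$ and consults only constraints inside a set of at most $P$ vertices. Each value $g(S)$ can then be computed in time $2^P$, using further oracle calls.*

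*Proof.* Put $\eta=\varepsilon/(2k)$. If $n<B$, exhaustive search meets all the bounds, so suppose $n\ge B$.

The order is lowered at most $k$ times. By (7), the final width is $L_0=(mL/\varepsilon)^{O(1)}$. The $2^{L_0}$ values of the last variable decode to *candidate* assignments of the original system, and decoding preserves cost. By Lemma 7, the best candidate has expected cost at most $\min\Phi+\varepsilon/2$.

Use $q=\lceil16L_0/\varepsilon^2\rceil$ independent uniform $m$-sets for the estimates. Let $\xi$ be the largest absolute error over all candidates. The bound from Hoeffding's lemma gives $\mathbb E\,\xi\le\sqrt{L_0/q}\le\varepsilon/4$. Both $\Phi(g)-\min\Phi$ and $|\mu-\min\Phi|$ are at most $2\xi$ plus the excess of the best candidate over $\min\Phi$. This proves the two inequalities.

At one level, with that level's $L$, $t$ and $T$, evaluating $\varphi'_F$ takes at most $m^kt2^L+1$ evaluations of the previous constraints. All of them lie inside $F\cup T$. Over at most $k$ levels, a final constraint therefore takes time $2^{(mL/\varepsilon)^{O(1)}}$ to evaluate. The only vertices involved are those in the sets $T$ and in the $q$ sampled $m$-sets.

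Finally, decoding at $S$ through one level needs the tables of at most $2^k$ subsets of $S$, and at most $t2^L$ evaluations of constraints. Recursing through the levels computes $g(S)$ within the stated time. □

**Corollary 2** *For every instance of Nearest Coboundary, every solution $g$ and every set $A$ of at most $k$ vertices, a proposal satisfying (1) can be computed in time $2^{(\log|\Gamma|/\gamma)^{O(1)}}n^{k-|A|}$.*

*Proof.* Freeze $g$ outside the star of $A$. Form a system on $V\setminus A$ of order $k-|A|$, arity $k+1-|A|$ and width $L=\lceil\log|\Gamma|\rceil$. The variable at a $(k-|A|)$-set $S$ encodes the value at $S\cup A$, through a fixed surjection $\{0,1\}^L\to\Gamma$. Variables at smaller sets are unused.

Let $\varphi_F$ indicate that $F\cup A$ is a violated face. The gain of a move at $A$ is $p(A)$ times the decrease in $\Phi$. Apply Theorem 2 with accuracy $\gamma$, and write out the assignment. □

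This completes the proof of Theorem 1.

### 4.3 Estimating Distances

Theorem 2 estimates the distance to the coboundaries, to within $\varepsilon$, from $(\log|\Gamma|/\varepsilon)^{O(1)}$ labels. Because $P$ is polynomial in the arity, it applies to other distances too.

The distance between two $k$-uniform hypergraphs on $V$ is the fraction of $k$-sets on which they differ. Fischer and Newman [20] proved that the distance to any testable graph property can be estimated from a bounded sample. The best general bound we know of is doubly exponential in the complexity of the test [21].

**Corollary 3** *Fix $k$, and let $0<\varepsilon\le1/2$. Let $\mathcal P$ be a nonempty property of $k$-uniform hypergraphs on $V$. Suppose there is a test that inspects a uniformly random set of $r\ge1$ vertices, accepts members of $\mathcal P$ with probability at least $2/3$, and rejects hypergraphs at distance at least $\varepsilon/2$ from $\mathcal P$ with probability at least $2/3$. Then, for every $\alpha$, distance at most $\alpha$ from $\mathcal P$ can be distinguished from distance at least $\alpha+\varepsilon$, with probability at least $2/3$, by inspecting $(r/\varepsilon)^{O(1)}$ vertices.*

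*Proof.* Let $H$ be the input and put $s=\lceil32/\varepsilon^2\rceil$. For a hypergraph $g$, consider the following experiment. Run the test on $g$, and compare $g$ with $H$ on $s$ independent uniform $k$-sets. Reject if the test rejects, or if more than $(\alpha+\varepsilon/4)s$ differences are found.

The experiment uses at most $m=r+ks$ vertices. If $n<m$ we read all of $H$. Otherwise, pad these vertices at random to an $m$-set $F$, which is uniform by symmetry. Let $\varphi_F(g)$ be the probability of rejection given $F$. It depends on $g$ and $H$ only inside $F$. This defines a system of order $k$, arity $m$ and width 1, in which $\Phi(g)$ is the probability of rejection.

Suppose $H$ is within $\alpha$ of some $g\in\mathcal P$. By Hoeffding's inequality, $\Phi(g)\le1/3+e^{-4}<2/5$.

Suppose instead that $H$ is at distance at least $\alpha+\varepsilon$ from $\mathcal P$. Every $g$ is then at distance at least $\varepsilon/2$ from $\mathcal P$, or at least $\alpha+\varepsilon/2$ from $H$. In either case $\Phi(g)\ge2/3$.

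Apply Theorem 2 with accuracy $1/30$. By Markov's inequality, $|\mu-\min\Phi|<1/10$ with probability at least $2/3$. So it suffices to compare $\mu$ with $1/2$. □

## 5 Limits on Approximation

For $k=1$, linear minimum degree is enough for a PTAS [5]. Part (b) of the next theorem shows that this fails in order 2, which is why Theorem 1 assumes expansion.

**Theorem 3** *Let $\Gamma=\mathbb Z_2$.*

*(a) For every fixed $k\ge1$, Nearest Coboundary is NP-hard on complete instances. It has no fully polynomial approximation scheme unless P = NP.*

*(b) There is a ratio-preserving reduction from 2CC on general graphs to instances of order 2 in which every pair lies in at least $n/3-1$ faces. These instances have no PTAS unless P = NP.*

*Proof.* (a) The case $k=1$ is in [2], and Lemma 2 gives the others by induction. A scheme run with $\varepsilon<n^{-(k+1)}$ would find an optimal solution.

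(b) Let $(U,E)$ be a graph on $N\ge2$ vertices, with labels $l:E\to\mathbb Z_2$. Add disjoint sets $B_1$ and $B_2$, each of $N$ new vertices, so that $n=3N$. With $u,u'$ ranging over $U$, the following faces get the label 0:

- all triples inside $B_1\cup B_2$;
- all $\{u,b,b'\}$ with $b$ and $b'$ in the same $B_i$;
- all $\{u,u',b\}$ with $b\in B_1$.

For each $uu'\in E$ and $b\in B_2$, also include the face $\{u,u',b\}$, with label $l(uu')$. Every pair lies in at least $N-1$ faces.

Given a clustering $x:U\to\mathbb Z_2$, put $g(ub)=x(u)$ for $u\in U$ and $b\in B_2$, and put $g=0$ elsewhere. This violates exactly $N$ faces for each edge that $x$ violates, and no others.

Conversely, suppose $g$ violates $v$ faces. For $b_1\in B_1$ and $b_2\in B_2$, define $x(u)=g(ub_1)+g(ub_2)$. If the faces $\{u,u',b_1\}$ and $\{u,u',b_2\}$ are both satisfied, adding their equations gives $x(u)+x(u')=l(uu')$. So the best of the $N^2$ choices of $(b_1,b_2)$ violates at most $v/N$ edges. The reduction therefore preserves approximation ratios.

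Finally, an optimal clustering satisfies at least half of the edges. A PTAS for general 2CC would thus give one for maximising the number of satisfied two-variable equations modulo 2. Håstad [22] showed that no such scheme exists unless P = NP. □

## 6 Conclusions

On complete complexes, Nearest Coboundary has a randomised approximation scheme in every fixed dimension, over every fixed finite abelian group. Switching brings an optimal solution close to the current one. Heavy sets divide the difference into almost independent moves, and lowering the order finds moves that are nearly as good.

The result is theoretical. The exponent of $1/\varepsilon$ grows quickly with $k$, and we make no claim that STAR-toss is practical with these parameters.

### 6.1 Further Work

Must the exponent of $1/\varepsilon$ grow with the dimension? We also do not know whether the dependence on $|\Gamma|$ can be removed, so as to allow integer labels.

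Our expansion hypothesis forces every $k$-set that lies in a face to lie in linearly many. Spherical buildings have cone arguments of their own, but much smaller degrees, and are a natural next case.
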